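\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm,dsfont,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand\PR{\mathds{P}}
\newcommand\EXP{\mathds{E}}
\newcommand\IND{\mathds{1}}
\newcommand\reals{\mathds{R}}
\newcommand\cC{\mathcal C}
\newcommand\cM{\mathcal M}
\newcommand\cN{\mathcal N}
\newcommand\cP{\mathcal P}
\newcommand\cZ{\mathcal Z}
\newcommand\dH{d_{\mathrm H}}
\DeclareMathOperator{\Gap}{Gap}

\begin{document}
\title{Sharp sub-optimality bounds for certainty equivalent policies in decentralized networked systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single controller that applies an optimal state-feedback policy to a state estimate loses at most a multiple of the estimation error, however large the system is. We determine when such a guarantee survives in a network whose agents each act on their own estimate. For every interaction graph $G$ of bounded degree and every error level $\eta$, the worst-case loss per agent equals, up to constant factors, an explicit graph partitioning functional $\Psi_G(\eta)$. A certainty equivalent policy attains the upper bound, and the lower bound holds for all decentralized policies. Consequently, the loss vanishes with $\eta$ uniformly over a family of networks if and only if the family is hyperfinite. The sharp rate is $\eta^{2/5}$ on large trees and $\eta^{2/(p+4)}$ on large $p$-dimensional grids. We also construct networks with binary actions in which every agent measures the entire state to any fixed accuracy, and yet ignoring the measurements is asymptotically optimal, although a central controller would gain a constant amount from any one of them.
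\end{abstract}

\section{Introduction}

Vehicle fleets, power networks, and robot teams are operated by many controllers, each with its own sensors. Optimal control of such systems is NEXP-hard~\cite{bernstein}, and dynamic programming decompositions rely on information that the controllers hold in common~\cite{nayyar}. A simple alternative is to solve the fully observed problem and let each controller carry out its part of the solution, using its own estimate in place of the state.

For a single controller, this approach is justified by Bozkurt, Mahajan, Nayyar, and Ouyang~\cite{bozkurt}. They consider the certainty equivalent policy $\pi_t(\hat S_t)$, where $\pi$ is optimal for the fully observed Markov decision process (MDP) and $\hat S_t$ is an arbitrary estimate. When the cost and the dynamics are Lipschitz in the state, they show that an estimation error $\eta$ causes a loss of order at most $\eta$. Their bound needs no regularity of $\pi$ and depends on neither the action set nor the dimension of the state. This makes it well suited to large systems.

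In this paper, we ask whether such a size-independent guarantee holds when the control is decentralized. Suppose that $n$ agents interact along a graph $G$, and that each agent can estimate \emph{every} coordinate of the state with error $\eta$. Any one agent then knows enough to choose a nearly optimal joint action. However, different agents may choose different nearly optimal joint actions, whose components need not fit together.

We show that the cost of this disagreement is determined by the graph. For a partition $\cC$ of the agents into clusters, let $C_v$ be the cluster of agent $v$, and let $\partial\cC$ be the set of agents that have a neighbor in another cluster. Define
\begin{equation}\label{eq:Psi}
 \Psi_G(\eta)=\min_{\cC}\ \frac1n\Bigl[\,|\partial\cC|+\sum_{v}\bigl(\eta^2|C_v|\bigr)^{1/4}\Bigr].
\end{equation}
The first term is the cost of ignoring interactions between clusters. The second is the cost of agreeing on a common estimate within each cluster.

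Our contributions are the following.
\begin{itemize}
\item We construct a decentralized certainty equivalent policy that loses $O(\Psi_G(\eta))$ per agent, for nonlinear local dynamics and arbitrary sensors and estimators (Theorem~\ref{thm:upper}).
\item We prove that on every graph of bounded degree there is a model in which all decentralized policies lose $\Omega(\Psi_G(\eta))$ (Theorem~\ref{thm:lower}). Hence a size-independent certainty equivalence principle holds exactly on the hyperfinite families of graphs (Corollary~\ref{cor:iff}).
\item We show that the principle can fail completely with binary actions and costs that do not depend on $\eta$. For every $\eta>0$, the value of the measurements tends to zero as $n\to\infty$. This remains true after a small multiple of $\log n$ rounds of unrestricted communication between neighbors (Theorem~\ref{thm:binary}).
\end{itemize}

Earlier work on large teams studies the loss caused by restricting agents to \emph{local} information~\cite{rusmevichientong,ggw,qu}. Hyperfiniteness~\cite{elek} is a natural condition in that setting, and Hutchcroft, Rospuskova, and Tamuz~\cite{hrt} show that a condition of this type governs coordination by local communication. In our lower bounds, every agent measures the whole network and shared randomness is allowed. The only obstacle is an arbitrarily small private noise.

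The two ingredients of our policy are known. Cutting a graph into small pieces is a classical approximation method~\cite{lt}. Rounding with shared randomness comes from~\cite{kt,holenstein,korw}, and correlated sampling was proposed for multi-agent policies with noisy observations in~\cite{mackrl}. Our main result is that their combination cannot be improved on any graph. Limits on agreement between two parties are known~\cite{witsenhausen,bm,korw,dunkelman}. In a network, however, the groups that agree, and the coordinates that they agree on, may be random and may depend on the state. To handle this, we use an uncertainty inequality that builds on the rotation argument of Kindler and O'Donnell~\cite{ko}. The proof of Theorem~\ref{thm:binary} uses expander codes~\cite{ss}. It draws on the overlap gap method~\cite{gs,gjw} and on the use of codes in circuit lower bounds~\cite{lv,abn}.

Sec.~\ref{sec:model} states the model and the results, and Sec.~\ref{sec:examples} evaluates the bounds for several networks. The proofs are in Sec.~\ref{sec:analysis}, and Sec.~\ref{sec:conclusion} concludes.

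\paragraph*{Notation}
Subscripts on states and actions denote time, and superscripts denote agents. For a set $C$ of agents, $s^C=(s^v)_{v\in C}$. The set of vertices within graph distance $R$ of $v$ is $\cN_R(v)$, and $\cN(v)=\cN_1(v)$; both contain $v$. We write $\|\cdot\|$ for the Euclidean norm. For real $x$ and $y$, we set
\[
 d(x,y)=\min\{1,|x-y|\},\qquad h(x)=\max\{-1,\min\{1,x\}\}.
\]
The notation $f\asymp g$ means that $f/g$ lies between two positive constants that do not depend on $n$ or $\eta$. All maps are Borel measurable.

\section{System model and the main results}\label{sec:model}

Let $G$ be a graph on $n$ vertices, called agents, with all degrees between $1$ and $\Delta$. At time $t\in\{1,\dots,T\}$, agent $v$ has a state $S^v_t\in\reals$ and chooses an action $A^v_t$ from a finite set. The states evolve as
\[
 S^v_{t+1}=f^v_t(S_t,A_t,W_t),
\]
and agent $v$ incurs a cost $c^v_t(S_t,A_t)$. The law of $S_1$ is arbitrary. The disturbance $W_t$ is independent of everything generated before it, and may be shared by the agents.

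\begin{assumption}\label{ass:local}
The functions $f^v_t$ and $c^v_t$ depend on $(s,a)$ only through $(s^{\cN(v)},a^{\cN(v)})$. The costs take values in $[0,1]$. There is a $\rho\ge0$ such that, for all $s,\bar s,a$,
\begin{align*}
 |c^v_t(s,a)-c^v_t(\bar s,a)|&\le\sum_{u\in\cN(v)}d(s^u,\bar s^u),\\
 \EXP\, d\bigl(f^v_t(s,a,W_t),f^v_t(\bar s,a,W_t)\bigr)&\le\rho\sum_{u\in\cN(v)}d(s^u,\bar s^u).
\end{align*}
\end{assumption}

The observations $Y_t=(Y^v_t)_v$ are drawn from an arbitrary kernel given $(S_{1:t},Y_{1:t-1},A_{1:t-1})$. The information $H^v_t$ of agent $v$ is a specified part of $(Y_{1:t},A_{1:t-1})$. A decentralized policy $\mu$ chooses $A^v_t=\mu^v_t(H^v_t)$, and its cost per agent is
\[
 J(\mu)=\frac1n\,\EXP^\mu\sum_{t=1}^T\sum_v c^v_t(S_t,A_t).
\]
Let $J^{\cP}$ be the infimum of $J(\mu)$ over decentralized policies. Let $J^{\cM}$ be the optimal cost of the MDP $\cM$ in which one controller sees $S_t$ and chooses all the actions. Then $J^{\cM}\le J^{\cP}$. Shared randomness does not lower $J^{\cP}$, because one can condition on it.

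Each agent forms an estimate $\hat S^v_t=\mathcal E^v_t(H^v_t)\in\reals^n$, whose coordinate $\hat S^v_t(u)$ estimates $S^u_t$.

\begin{assumption}\label{ass:error}
There is an $\eta\in(0,1]$ such that $\EXP^\mu|\hat S^v_t(u)-S^u_t|^2\le\eta^2$ for all $u,v,t$ and all policies $\mu$.
\end{assumption}

The errors may be biased and arbitrarily correlated. Our lower bounds use only the \emph{Gaussian sensors}
\begin{equation}\label{eq:gauss}
 \hat S^v_t=Y^v_t=S_t+\eta N^v_t,
\end{equation}
where the noises $N^v_t$ are independent standard Gaussian vectors in $\reals^n$.

\subsection{Certainty equivalent policies}

Set $\Lambda_{T+1}=0$ and
\[
 \Lambda_t=(\Delta+1)(1+\rho\Lambda_{t+1}),\qquad \Gamma_t=(\Delta+1)(1+\Lambda_{t+1}).
\]
These constants do not depend on $n$. They are also bounded uniformly in $T$ when $(\Delta+1)\rho<1$.

Suppose that a central controller applies an optimal policy of $\cM$ to a single estimate with error $\eta$. Then its cost is at most
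\begin{equation}\label{eq:central}
 J^{\cM}+2\eta\sum_{t=1}^T\Lambda_t .
\end{equation}
This is the counterpart of~\cite[Theorem~1]{bozkurt} in our model, and it follows from Lemma~\ref{lem:perf} below with a single cluster.

\begin{remark}
The same rule fails when each agent uses its own estimate, even for $n=2$ and $T=1$. Let the actions be $\pm1$ and let both local costs equal $\frac12\IND\{a^1\ne a^2\}+\frac14(1-a^1h(s^1))$. The optimal policy of $\cM$ has both agents play the sign of $s^1$. If $S^1\sim N(0,\eta^2)$ and the sensors are Gaussian, the two estimates of $S^1$ have correlation $1/2$, so their signs differ with probability $1/3$. As $\eta\to0$, the cost tends to $\frac14+\frac16$, whereas both agents playing $+1$ costs $\frac14$.
\end{remark}

\subsection{Certainty equivalent policies using clustering and rounding}

We keep the certainty equivalent form, but change the MDP and the estimator. Fix a partition $\cC$. In each $f^v_t$ and $c^v_t$, replace the states and actions of the agents outside $C_v$ by fixed default values. The resulting MDP $\tilde\cM$ separates over the clusters. It therefore has an optimal policy $\tilde\pi$ whose component $\tilde\pi^v_t(s)$ depends only on $s^{C_v}$, and we also write this component as $\tilde\pi^v_t(s^{C_v})$.

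For each time $t$ and cluster $C$, let $\ell_C=(\eta^2|C|)^{1/4}$, and draw an independent random map $q_{t,C}\colon\reals^C\to\reals^C$ such that, for all $x$ and $y$,
\begin{equation}\label{eq:round}
 q_{t,C}(x)\sim N(x,\ell_C^2I),\qquad \PR\bigl(q_{t,C}(x)\ne q_{t,C}(y)\bigr)\le\|x-y\|/\ell_C .
\end{equation}
Lemma~\ref{lem:round} constructs these maps. They are drawn offline and given to the agents. Agent $v$ rounds its estimate of its own cluster and treats the result as the true state:
\begin{equation}\label{eq:CE}
 A^v_t=\tilde\pi^v_t\Bigl(q_{t,C_v}\bigl((\hat S^v_t(u))_{u\in C_v}\bigr)\Bigr).
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:local} and~\ref{ass:error} hold, and let $\cC$ attain the minimum in~\eqref{eq:Psi}. Then the policy $\mu^{\mathsf{CE}}$ given by~\eqref{eq:CE} satisfies
\[
 J(\mu^{\mathsf{CE}})-J^{\cP}\le J(\mu^{\mathsf{CE}})-J^{\cM}\le\Psi_G(\eta)\sum_{t=1}^T(2\Lambda_t+\Gamma_t)
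\]
on average over the rounding maps, and hence for some deterministic choice of them.
\end{theorem}

\subsection{Converse results}

Our main result is that no policy improves on this order, whatever the graph.

\begin{theorem}\label{thm:lower}
There is a constant $c_\Delta>0$, depending only on $\Delta$, with the following property. For every $G$, $T$, and $\eta\in(0,1]$, there is a model on $G$ that satisfies Assumption~\ref{ass:local} with $\rho=0$, has the sensors~\eqref{eq:gauss} and the information $H^v_t=(Y^v_t,Y_{1:t-1},A_{1:t-1})$, and for which
\[
 J^{\cP}-J^{\cM}\ge c_\Delta\,T\,\Psi_G(\eta).
\]
The sizes of its action sets are bounded in terms of $\eta$ and $\Delta$ alone.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:upper} is also sharp as a bound on $J(\mu^{\mathsf{CE}})-J^{\cP}$. In the model of Theorem~\ref{thm:lower}, add $S_t$ to every observation and keep the same estimates. Then $J^{\cP}=J^{\cM}$, and every policy that acts only on the estimates is sub-optimal by at least $c_\Delta T\Psi_G(\eta)$.
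\end{remark}

Fix $T$ and $\rho$. Let $\Gap(G,\eta)$ be the supremum of $J^{\cP}-J^{\cM}$ over all models on $G$ that satisfy Assumptions~\ref{ass:local} and~\ref{ass:error}. The two theorems give
\begin{equation}\label{eq:equiv}
 \Gap(G,\eta)\asymp\Psi_G(\eta),
\end{equation}
with constants that depend only on $\Delta$, $\rho$, and $T$. When $(\Delta+1)\rho<1$, both constants can be taken proportional to $T$.

\begin{definition}
A family $\mathcal G$ of graphs is \emph{hyperfinite} if for every $\varepsilon>0$ there is a $K$ such that each $G\in\mathcal G$ has a partition into clusters of at most $K$ vertices with $|\partial\cC|\le\varepsilon n$.
\end{definition}

\begin{corollary}\label{cor:iff}
Let $\mathcal G$ be a family of graphs with degrees between $1$ and $\Delta$. If $\mathcal G$ is hyperfinite, then $\sup_{G\in\mathcal G}\Gap(G,\eta)\to0$ as $\eta\to0$. Otherwise, this supremum is bounded away from zero over all $\eta\in(0,1]$.
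\end{corollary}
\begin{proof}
If $\mathcal G$ is hyperfinite, then $\Psi_G(\eta)\le\varepsilon+(\eta^2K)^{1/4}$ on $\mathcal G$, where $\varepsilon$ is arbitrary. For the converse, take a minimizer in~\eqref{eq:Psi} and split every cluster with more than $\eta^{-2}$ vertices into singletons. Each vertex of such a cluster contributed at least $1$ to the sum in~\eqref{eq:Psi}, so the new boundary has at most $n\Psi_G(\eta)$ vertices. Thus $\inf_\eta\sup_{G\in\mathcal G}\Psi_G(\eta)=0$ implies that $\mathcal G$ is hyperfinite. Both claims now follow from~\eqref{eq:equiv}.
\end{proof}

The action sets in Theorem~\ref{thm:lower} grow as $\eta\to0$. The next result uses binary actions and also allows the agents to share measurements. For $T=1$, we say that the information is \emph{$k$-shared} if each agent sees at most $k$ of the vectors $Y^1,\dots,Y^n$, and each vector is seen by at most $k$ agents.

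\begin{theorem}\label{thm:binary}
There are absolute constants $\kappa,C_0>0$ such that, for every sufficiently large even $n$, there is a model with $T=1$, $\Delta=24$, binary actions, and $S_1\sim N(0,I)$ that satisfies Assumption~\ref{ass:local} and has the following properties.
\begin{enumerate}
\item[(a)] Some constant joint action has cost $\frac14$, while $J^{\cM}\le\frac14-\frac\kappa4$.
\item[(b)] For the sensors~\eqref{eq:gauss} with any $\eta>0$, and any $k$-shared information,
\[
 J^{\cP}\ge\frac14-C_0\Bigl(\frac{\sqrt k}{\eta\sqrt n}+\frac{k^2}{n}\Bigr).
\]
\end{enumerate}
\end{theorem}

By~\eqref{eq:central}, a central controller with one of these sensors improves on the constant action by $\kappa/4-O(\eta)$. The team has $n$ such sensors, and its improvement tends to zero as $n\to\infty$. After $R$ rounds of communication between neighbors, the information is $25^R$-shared. The conclusion therefore persists for $R\le\frac13\log_{25}n$, whatever consensus algorithm is run.

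\section{Illustrative examples}\label{sec:examples}

By~\eqref{eq:equiv}, it suffices to evaluate $\Psi_G$. For $\gamma\in[0,1]$, let
\[
 \psi_\gamma=\min\bigl\{\eta^{2\gamma/(1+4\gamma)},\ (\eta^2n)^{1/4}\bigr\}.
\]

\begin{lemma}\label{lem:rates}
Let $b\ge1$.
\begin{enumerate}
\item[(a)] If for every real $K\ge1$ there is a partition into clusters of at most $K$ vertices with $|\partial\cC|\le bnK^{-\gamma}$, then $\Psi_G(\eta)\le2b\,\psi_\gamma$.
\item[(b)] If every nonempty set of $k\le n/2$ vertices contains at least $k^{1-\gamma}/b$ vertices with a neighbor outside it, then $\Psi_G(\eta)\ge\psi_\gamma/(2b)$.
\end{enumerate}
\end{lemma}
The proof is in the Appendix.

\subsection{Platoons and radial networks}
\subsubsection{System model}
Let $G$ be a path, or any tree of bounded degree. Fact (F1) of Sec.~\ref{sec:facts} gives condition (a) with $\gamma=1$. Condition (b) with $\gamma=1$ holds in every connected graph.
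\subsubsection{Certainty equivalent policy}
The clusters are subtrees with about $\eta^{-2/5}$ agents.
\subsubsection{Sub-optimality bound}
For $n\ge\eta^{-2/5}$, we have $\Gap(G,\eta)\asymp\eta^{2/5}$. No connected network of this size has a better worst-case rate.

\subsection{Grids and planar networks}
\subsubsection{System model}
Let $G$ be the grid $\{1,\dots,m\}^p$, with $p$ fixed. Partitioning into cubes gives (a) with $\gamma=1/p$, and the isoperimetric inequality for the grid~\cite{bl} gives (b). Every planar graph of bounded degree satisfies (a) with $\gamma=1/2$~\cite{lt}.
\subsubsection{Certainty equivalent policy}
On the grid, the clusters are cubes of side about $\eta^{-2/(p+4)}$. On a planar graph, they have at most $\eta^{-2/3}$ agents.
\subsubsection{Sub-optimality bound}
For $m\ge\eta^{-2/(p+4)}$, the grid has $\Gap(G,\eta)\asymp\eta^{2/(p+4)}$. Planar networks have $\Gap(G,\eta)=O(\eta^{1/3})$, and the square grid attains this order.

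\subsection{Expander networks}
\subsubsection{System model}
Let $G$ be an expander of bounded degree, which means that (b) holds with $\gamma=0$. The partition into singletons gives (a).
\subsubsection{Certainty equivalent policy}
If $n\le\eta^{-2}$, all agents form one cluster. Otherwise, each agent is its own cluster.
\subsubsection{Sub-optimality bound}
We have $\Gap(G,\eta)\asymp\min\{1,(\eta^2n)^{1/4}\}$. The worst-case loss vanishes if and only if $\eta=o(n^{-1/2})$, so the sensors must improve as the network grows.

\section{Analysis}\label{sec:analysis}

We first list the standard facts that we use. We then prove three lemmas and the three theorems.

\subsection{Background}\label{sec:facts}

\begin{itemize}
\item[(F1)] Let $K$ be a positive integer. A connected graph with maximum degree at most $\Delta$ and at least $K$ vertices can be partitioned into connected pieces with between $K$ and $\Delta K$ vertices. To see this, take a spanning tree and delete edges as long as both resulting parts have at least $K$ vertices. In a final piece, direct each edge away from a side with fewer than $K$ vertices. Some vertex has no outgoing edge, and each of its at most $\Delta$ branches has fewer than $K$ vertices.

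\item[(F2)] A vertex of $G$ lies in at most $(e\Delta)^k$ connected sets of size $k$~\cite[Lemma~2.1]{bckl}.

\item[(F3)] By Pinsker's inequality, the total variation distance between $N(x,\ell^2I)$ and $N(y,\ell^2I)$ is at most $\|x-y\|/(2\ell)$.

\item[(F4)] Let $X,X'$ be independent standard Gaussian vectors, and let $X_\theta=X\cos\theta+X'\sin\theta$. The operator $U_\theta g(x)=\EXP[g(X_\theta)\mid X=x]$ is self-adjoint on $L^2$ of the Gaussian measure. It multiplies the Hermite component of degree $j$ by $\cos^j\theta$~\cite[Ch.~11]{odonnell}.

\item[(F5)] If changing any one of $m$ independent arguments changes a function by at most $c$, then the variance of the function is at most $mc^2/4$~\cite[Cor.~3.2]{blm}.
\end{itemize}

\subsection{Key lemmas}

The first lemma is the correlated sampling construction of~\cite{kt,holenstein,korw}.

\begin{lemma}\label{lem:round}
For every dimension $k$ and every $\ell>0$, there is a random map $q\colon\reals^k\to\reals^k$ with $q(x)\sim N(x,\ell^2I)$ and $\PR(q(x)\ne q(y))\le\|x-y\|/\ell$ for all $x,y$.
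\end{lemma}
\begin{proof}
Let $E_x\subset\reals^k\times\reals_{\ge0}$ be the region under the density of $N(x,\ell^2I)$. It has volume one. Let points arrive in $\reals^k\times\reals_{\ge0}$ as a Poisson process with unit rate per unit volume. Define $q(x)$ as the $\reals^k$-component of the first arrival in $E_x$, and set $q(x)=x$ on the null event that this is undefined. The first arrival is uniform on $E_x$, so $q(x)$ has the stated law.

If the first arrival in $E_x\cup E_y$ lies in $E_x\cap E_y$, then $q(x)=q(y)$. This arrival is uniform on a set of volume at least one. So $\PR(q(x)\ne q(y))$ is at most the volume of the symmetric difference of $E_x$ and $E_y$, which is twice the total variation distance. The claim follows from (F3).
\end{proof}

The second lemma compares any policy with $\tilde\pi$ evaluated at a reference state.

\begin{lemma}\label{lem:perf}
Under Assumption~\ref{ass:local}, for any partition $\cC$, any policy $\mu$ (possibly centralized or randomized), and any random vectors $Z_t\in\reals^n$,
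\[
 n\bigl(J(\mu)-J^{\cM}\bigr)\le\sum_{t=1}^T\Bigl[\Gamma_t|\partial\cC|+2\Lambda_t\sum_v\EXP|S^v_t-Z^v_t|+\Gamma_t\sum_v\PR\bigl(A^v_t\ne\tilde\pi^v_t(Z_t)\bigr)\Bigr].
\]
\end{lemma}
\begin{proof}
Let $\tilde c^v_t$ and $\tilde f_t$ be the costs and dynamics of $\tilde\cM$. Set $\tilde V_{T+1}=0$ and
\[
 \tilde Q_t(s,a)=\sum_v\tilde c^v_t(s,a)+\EXP\,\tilde V_{t+1}\bigl(\tilde f_t(s,a,W_t)\bigr),\qquad \tilde V_t(s)=\min_a\tilde Q_t(s,a).
\]
By backward induction, both functions are sums over the clusters, and $\tilde\pi_t$ minimizes $\tilde Q_t$ cluster by cluster.

The model $\tilde\cM$ satisfies Assumption~\ref{ass:local}, and each agent belongs to at most $\Delta+1$ neighborhoods. By backward induction again, $\tilde Q_t(\cdot,a)$ and $\tilde V_t$ are $\Lambda_t$-Lipschitz for the metric $\sum_v d(s^v,\bar s^v)$. Changing the action of one agent changes at most $\Delta+1$ local costs and at most $\Delta+1$ next states. Since the costs lie in $[0,1]$ and $d\le1$, it changes $\tilde Q_t$ by at most $\Gamma_t$. As $\tilde Q_t(z,\tilde\pi_t(z))=\tilde V_t(z)$, we get
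\begin{equation}\label{eq:adv}
 0\le\tilde Q_t(s,a)-\tilde V_t(s)\le2\Lambda_t\sum_v|s^v-z^v|+\Gamma_t\sum_v\IND\{a^v\ne\tilde\pi^v_t(z)\}.
\end{equation}

The local functions of $\cM$ and $\tilde\cM$ differ only at agents in $\partial\cC$. Hence
\[
 \Bigl|\sum_vc^v_t(s,a)+\EXP\,\tilde V_{t+1}\bigl(f_t(s,a,W_t)\bigr)-\tilde Q_t(s,a)\Bigr|\le(1+\Lambda_{t+1})|\partial\cC|\le\tfrac12\Gamma_t|\partial\cC|.
\]
Summing along a trajectory of the true system gives, for every policy,
\[
 \Bigl|nJ(\mu)-\EXP\,\tilde V_1(S_1)-\sum_t\EXP^\mu\bigl[\tilde Q_t(S_t,A_t)-\tilde V_t(S_t)\bigr]\Bigr|\le\tfrac12|\partial\cC|\sum_t\Gamma_t .
\]
Apply this to $\mu$ with the upper bound in~\eqref{eq:adv}, and to an optimal policy of $\cM$ with the lower bound. Subtracting proves the lemma.
\end{proof}

The third lemma is the basis of the converse. It says that a function that is stable under noise can rarely name a thin set containing its own argument. We use the notation of (F4).

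\begin{lemma}\label{lem:uncertainty}
Let $F(X)$ take finitely many values, and let $B_z$ be a Borel set for each value $z$. Suppose that $K\ge1$ and $\vartheta\in(0,\frac12]$ satisfy
\begin{equation}\label{eq:thin}
 \PR(X_\vartheta\in B_z\mid X=x)\le e^{-4K}\quad\text{for all $x$ and $z$}.
\end{equation}
Then, for every $\theta\in(0,\pi/2]$,
\[
 \PR\bigl(X\in B_{F(X)}\bigr)\le2e^{-2K}+6\Bigl\lceil\frac{\vartheta}{\theta\sqrt K}\Bigr\rceil\,\PR\bigl(F(X)\ne F(X_\theta)\bigr).
\]
\end{lemma}
\begin{proof}
In this proof, norms and inner products are those of $L^2$ of the Gaussian measure. For any $g\in L^2$, Jensen's inequality, self-adjointness, and~\eqref{eq:thin} give
\begin{equation}\label{eq:opnorm}
 \|\IND_{B_z}U_\vartheta g\|^2\le\EXP[\IND_{B_z}U_\vartheta(g^2)]=\EXP[g^2\,U_\vartheta\IND_{B_z}]\le e^{-4K}\|g\|^2 .
\end{equation}
Let $g_z=\IND\{F=z\}$. Write $g_z=g_z^-+g_z^+$, where $g_z^-$ collects the Hermite components whose degree $j$ satisfies $\cos^j\vartheta\ge e^{-K}$. Then $g_z^-=U_\vartheta g$ for some $g$ with $\|g\|\le e^K\|g_z\|$. By~\eqref{eq:opnorm},
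\[
 \|\IND_{B_z}g_z\|^2\le2e^{-2K}\|g_z\|^2+2\|g_z^+\|^2 .
\]
Since $\sum_z\|g_z\|^2=1$, summing over $z$ gives
\begin{equation}\label{eq:split}
 \PR\bigl(X\in B_{F(X)}\bigr)\le2e^{-2K}+2\sum_z\|g_z^+\|^2 .
\end{equation}

Let $m=\lceil\vartheta/(\theta\sqrt K)\rceil$. Then $m\theta\le\pi/2$, because either $m=1$ or $m\theta\le2\vartheta\le1$. Since $\cos\vartheta\ge e^{-\vartheta^2}$, every degree $j$ present in $g_z^+$ exceeds $K/\vartheta^2$. For these degrees,
\[
 \cos^j(m\theta)\le e^{-j(m\theta)^2/2}\le e^{-1/2}<\tfrac23 .
\]
Therefore
\[
 \frac13\sum_z\|g_z^+\|^2\le\sum_z\langle g_z,g_z-U_{m\theta}g_z\rangle=\PR\bigl(F(X)\ne F(X_{m\theta})\bigr)\le m\,\PR\bigl(F(X)\ne F(X_\theta)\bigr).
\]
The last step, taken from~\cite{ko}, is a union bound: each pair $(X_{i\theta},X_{(i+1)\theta})$ has the law of $(X,X_\theta)$. Substituting in~\eqref{eq:split} completes the proof.
\end{proof}

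\subsection{Proof of Theorem~\ref{thm:upper}}

Apply Lemma~\ref{lem:perf} with $Z^C_t=q_{t,C}(S^C_t)$ for each cluster $C$. The state and the estimates at time $t$ depend only on earlier rounding maps, so they are independent of $q_{t,C}$. Assumption~\ref{ass:error} holds conditionally on those earlier maps. For $v\in C$, \eqref{eq:round} therefore gives $\EXP|S^v_t-Z^v_t|\le\ell_C$ and
\[
 \PR\bigl(A^v_t\ne\tilde\pi^v_t(Z_t)\bigr)\le\frac1{\ell_C}\,\EXP\Bigl[\Bigl(\sum_{u\in C}|\hat S^v_t(u)-S^u_t|^2\Bigr)^{1/2}\Bigr]\le\frac{\eta\sqrt{|C|}}{\ell_C}=\ell_C .
\]
The term for time $t$ in Lemma~\ref{lem:perf} is thus at most
\[
 (2\Lambda_t+\Gamma_t)\Bigl(|\partial\cC|+\sum_v\ell_{C_v}\Bigr)=(2\Lambda_t+\Gamma_t)\,n\Psi_G(\eta).
\]
Summing over $t$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct a model in which any policy with small cost yields a partition with a small value in~\eqref{eq:Psi}. Set
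\[
 \varepsilon=\frac1{16e^{12}\Delta^2},\qquad K_0=\lceil\eta^{-2}\rceil,\qquad R=\Delta K_0 .
\]

\emph{Step 1: the model.}
The states $S_t$ are independent standard Gaussian vectors, unaffected by the actions. Choose a finite set $\cZ\subset\reals$, depending only on $\eta$ and $\Delta$, such that $\EXP\min_{z\in\cZ}d(S^v_t,z)\le\varepsilon\sqrt\eta/40$.

An action of agent $v$ is a map $a^v\colon\cN_R(v)\to\cZ$, which we view as a plan for the nearby agents. Two neighbors are \emph{in conflict} if their plans differ somewhere on their common domain. Let
\[
 c^v_t(s,a)=\tfrac12\,d\bigl(s^v,a^v(v)\bigr)+\tfrac12\,\IND\{v\text{ is in conflict with a neighbor}\}.
\]
Assumption~\ref{ass:local} holds with $\rho=0$. A central controller can round every state to $\cZ$ and give each agent the restriction of the result. Since $\Psi_G(\eta)\ge\sqrt\eta$, this shows that $J^{\cM}\le T\varepsilon\Psi_G(\eta)/40$.

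The pair $(S_t,Y_t)$ is independent of the past. Conditionally on the past, any policy acts at time $t$ as a one-step policy $A^v=\mu^v(Y^v)$. It is therefore enough to show that the cost $J$ of every one-step policy satisfies
\begin{equation}\label{eq:goal}
 J\ge\varepsilon\Psi_G(\eta)/20 .
\end{equation}
The theorem then follows with $c_\Delta=\varepsilon/40$.

\emph{Step 2: a random partition.}
Fix a one-step policy. Delete the edges whose endpoints are in conflict, and let $\cC$ be the partition into connected components of what remains. Let $p_v$ be the probability that $v$ is in conflict with a neighbor. Then $\PR(v\in\partial\cC)\le p_v$.

Using (F1) on the remaining graph, split each component with at least $K_0$ vertices into connected pieces with between $K_0$ and $R$ vertices. A smaller component is a single piece. Let $P_v$ be the piece containing $v$. Any two vertices of a piece are within distance $R-1$. Following a conflict-free path inside the piece, we obtain
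\begin{equation}\label{eq:agree}
 A^v(u)=A^u(u)\quad\text{for all }u\in P_v .
\end{equation}
Define
\[
 D_v=\frac1{|P_v|}\sum_{u\in P_v}d\bigl(S^u,A^u(u)\bigr),\qquad\sigma_v=p_v+\EXP D_v .
\]
Averaging within pieces preserves the sum over all agents, so $\sum_v\sigma_v=2nJ$.

\emph{Step 3: plans are stable under noise.}
Fix $v$. Let $X=(S,N^v)$, and let $F(X)$ be the restriction of $A^v$ to $\cN_{R-1}(v)$. Choose $\theta\in(0,\pi/2)$ with $\cos\theta=1/(1+\eta^2)$. Then $\theta\ge\eta$, because $1/(1+\eta^2)\le1-\eta^2/2\le\cos\eta$.

The observations formed from $X$ and from $X_\theta$ are jointly Gaussian, each with covariance $(1+\eta^2)I$, and with cross-covariance $I$. They therefore have the same joint law as two observations of $S$ with independent noises.

Let $u$ be a neighbor of $v$. The plan of $u$ is defined on all of $\cN_{R-1}(v)$. Apply $\mu^v$ to two observations of $S$ whose noises are independent of each other and of $N^u$. Each result differs from $A^u$ on $\cN_{R-1}(v)$ with probability at most $p_v$. Hence
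\begin{equation}\label{eq:stable}
 \PR\bigl(F(X)\ne F(X_\theta)\bigr)\le2p_v .
\end{equation}

\emph{Step 4: large components are unlikely.}
Let $x\in[\sqrt\eta,1]$, and set $K=x^4/\eta^2\in[1,K_0]$ and $\vartheta=x/2$. For a value $z$ of $F$, let $B_z$ be the set of values of $X=(S,N^v)$ for which some connected set $P\subseteq\cN_{R-1}(v)$ satisfies
\[
 v\in P,\qquad|P|\ge K,\qquad\sum_{u\in P}d\bigl(S^u,z(u)\bigr)\le\varepsilon x|P| .
\]
The last condition forces $|S^u-z(u)|\le2\varepsilon x$ for at least half of the vertices of $P$.

Given $X$, the coordinates of $X_\vartheta$ are independent Gaussians with standard deviation $\sin\vartheta\ge0.47x$. Each lies in a given interval of length $4\varepsilon x$ with probability at most $4\varepsilon$. So a fixed set $P$ of size $k$ meets the last condition at $X_\vartheta$ with probability at most $2^k(4\varepsilon)^{k/2}$. By (F2),
\[
 \PR(X_\vartheta\in B_z\mid X)\le\sum_{k\ge K}\bigl(4e\Delta\sqrt\varepsilon\bigr)^k=\sum_{k\ge K}e^{-5k}\le e^{-4K}.
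\]
Thus Lemma~\ref{lem:uncertainty} applies, and $\lceil\vartheta/(\theta\sqrt K)\rceil\le\lceil1/(2x)\rceil\le1/x$.

If $|C_v|\ge K$, then $|P_v|\ge K$. If in addition $D_v\le\varepsilon x$, then $X\in B_{F(X)}$ by~\eqref{eq:agree}. Lemma~\ref{lem:uncertainty}, \eqref{eq:stable}, and Markov's inequality give
\begin{equation}\label{eq:tail0}
 \PR(|C_v|\ge K)\le2e^{-2K}+\frac{12p_v}{x}+\frac{\EXP D_v}{\varepsilon x}\le2e^{-2K}+\frac{\sigma_v}{\varepsilon x}.
\end{equation}
For $x=\sqrt\eta$ we have $K=1$, and the left side equals one. Since $2e^{-2}<\frac12$, this shows that $\sqrt\eta\le2\sigma_v/\varepsilon$. For general $x$, it follows that
\[
 2e^{-2K}\le\tfrac12K^{-1/4}=\frac{\sqrt\eta}{2x}\le\frac{\sigma_v}{\varepsilon x}.
\]
Let $\xi_v(\cC)=\min\{1,(\eta^2|C_v|)^{1/4}\}$. Then~\eqref{eq:tail0} gives
\begin{equation}\label{eq:tail}
 \PR\bigl(\xi_v(\cC)\ge x\bigr)\le\frac{2\sigma_v}{\varepsilon x}.
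\end{equation}
This holds for all $x>0$, because the right side exceeds one when $x<\sqrt\eta$, and the left side is zero when $x>1$.

\emph{Step 5: intersecting two partitions.}
Integrating~\eqref{eq:tail} directly would lose a logarithmic factor. To avoid this, let $\cC^*$ be the common refinement of two independent copies of $\cC$. Its boundary lies in the union of the two boundaries, and $\xi_v(\cC^*)$ is at most the smaller of the two values of $\xi_v$. Hence $\PR(v\in\partial\cC^*)\le2\sigma_v$ and
\[
 \EXP\,\xi_v(\cC^*)\le\int_0^\infty\min\Bigl\{1,\Bigl(\frac{2\sigma_v}{\varepsilon x}\Bigr)^2\Bigr\}\,dx=\frac{4\sigma_v}{\varepsilon}.
\]
Now split each cluster of $\cC^*$ with more than $\eta^{-2}$ vertices into singletons. Each affected vertex then contributes at most $1+\sqrt\eta\le2\xi_v(\cC^*)$ to the bracket in~\eqref{eq:Psi}, and the other contributions are unchanged. Therefore
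\[
 n\Psi_G(\eta)\le\EXP\Bigl[|\partial\cC^*|+2\sum_v\xi_v(\cC^*)\Bigr]\le\frac{10}{\varepsilon}\sum_v\sigma_v=\frac{20nJ}{\varepsilon}.
\]
This is~\eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:binary}}

\emph{Step 1: the model.}
We use the standard expansion property of random regular bipartite graphs; see~\cite{ss}. There is an $\alpha\in(0,\frac12]$ such that, for all large even $n$, there is a bipartite multigraph with $n$ \emph{bits} of degree $8$ and $n/2$ \emph{checks} of degree $16$ in which every set of $m\le\alpha n$ bits has at least $6m$ neighbors. At least $2\cdot6m-8m\ge m$ of these neighbors are joined to the set by exactly one edge.

Let $M$ be the associated parity check matrix over $\mathbb F_2$. For $a,z\in\mathbb F_2^n$, let $w(a)$ be the Hamming weight of $Ma$ divided by $n$, and let $\dH(a,z)$ be the Hamming distance divided by $n$. Applying the expansion property to the support of $a-z$ gives
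\begin{equation}\label{eq:sound}
 \dH(a,z)\le\alpha\quad\Longrightarrow\quad\dH(a,z)\le w(a)+w(z).
\end{equation}

Agent $v$ chooses bit $v$. Assign the checks to distinct agents, and join the owner of each check to the other agents whose bits it involves. All degrees of this graph lie between $1$ and $24$. With $\kappa=\alpha^2/144$, let
\[
 c^v(s,a)=\tfrac14+\tfrac12\IND\{v\text{ owns a violated check}\}-\kappa(-1)^{a^v}h(s^v).
\]
Assumption~\ref{ass:local} holds. Writing $\Phi(a,s)=\frac1n\sum_v(-1)^{a^v}h(s^v)\in[-1,1]$, we have
\begin{equation}\label{eq:Jbinary}
 J=\tfrac14+\tfrac12\EXP\,w(A)-\kappa\,\EXP\,\Phi(A,S).
\end{equation}

The action $a=0$ has cost $\frac14$. Since $\ker M$ has dimension at least $n/2$, there is a set $I$ of at least $n/2$ bits such that every assignment on $I$ extends uniquely to an element of $\ker M$. A central controller can choose the element for which $(-1)^{a^v}$ is the sign of $S^v$ for all $v\in I$. Each remaining bit is independent of its own state. Hence $\EXP\,\Phi\ge\frac12\EXP|h(S^1)|\ge\frac14$, which proves (a).

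For (b), we show that every policy satisfies
\begin{equation}\label{eq:reward}
 \EXP\,\Phi(A,S)\le\frac{72}{\alpha^2}\,\EXP\,w(A)+\frac{\sqrt k}{\alpha\eta\sqrt n}+\frac{8k^2}{\alpha^3n}.
\end{equation}
Together with~\eqref{eq:Jbinary}, this gives (b) with $C_0=1/\alpha$. We may assume that $n\ge16k^2/\alpha^2$, since otherwise the last term exceeds one.

\emph{Step 2: given the state, the joint action is concentrated.}
In this step we condition on $S=s$, so that the observations are independent. Let $\bar w(s)=\EXP[w(A)\mid S=s]$. For $0\le j\le n$, let $A^{(j)}$ be the joint action obtained when $Y^1,\dots,Y^j$ are replaced by independent copies, using the same copies for all $j$. Each $A^{(j)}$ has the same law as $A$.

Let $L_j=\dH(A,A^{(j)})$. One observation affects at most $k$ agents. So $L_0=0$ and $|L_{j+1}-L_j|\le k/n\le\alpha/4$, and (F5) gives $\operatorname{Var}L_j\le k^2/(2n)$. We consider two cases.
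\begin{itemize}
\item Suppose that $\EXP L_n>\alpha/2$. Then $\EXP L_j\in(\alpha/2,3\alpha/4]$ for some $j$. By Chebyshev's inequality, $L_j\in(\alpha/4,\alpha]$ with probability at least $1-8k^2/(\alpha^2n)\ge\frac12$. By~\eqref{eq:sound}, $2\bar w(s)\ge\alpha/8$. Hence $\EXP L_n\le1\le16\bar w(s)/\alpha$.
\item Suppose that $\EXP L_n\le\alpha/2$. By Chebyshev's inequality, $\PR(L_n>\alpha)\le2k^2/(\alpha^2n)$. By~\eqref{eq:sound}, $\EXP L_n\le2\bar w(s)+2k^2/(\alpha^2n)$.
\end{itemize}
In both cases,
\begin{equation}\label{eq:conc}
 \EXP[L_n\mid S=s]\le\frac{16}{\alpha}\,\bar w(s)+\frac{2k^2}{\alpha^2n}.
\end{equation}

\emph{Step 3: separated centers.}
Scan $\mathbb F_2^n$ in order of increasing $w$, and keep a word if its distance from all previously kept words exceeds $\alpha$. Let $\cZ$ be the set of kept words. Every word $a$ is within distance $\alpha$ of some $z\in\cZ$ with $w(z)\le w(a)$. By~\eqref{eq:sound}, this $z$ satisfies $\dH(a,z)\le2w(a)$.

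For $z\in\cZ$, define
\[
 \delta_z(s)=\EXP[\dH(A,z)\mid S=s],\qquad\delta(s)=\min_{z\in\cZ}\delta_z(s).
\]
By the triangle inequality, $\delta(s)\le\EXP[\dH(A,a)\mid S=s]+2w(a)$ for every word $a$. Average this over the conditional law of $A^{(n)}$, which is conditionally independent of $A$. With~\eqref{eq:conc}, we get
\begin{equation}\label{eq:delta}
 \delta(s)\le\frac{18}{\alpha}\,\bar w(s)+\frac{2k^2}{\alpha^2n}.
\end{equation}

Let $g_z=\max\{0,1-2\delta_z/\alpha\}$. Distinct $z,z'\in\cZ$ satisfy $\delta_z+\delta_{z'}>\alpha$. So at each $s$ at most one $g_z$ is positive, and if one is, that $z$ attains $\delta(s)$. For a minimizer $z$, we have $\EXP[\Phi(A,s)\mid S=s]\le\Phi(z,s)+2\delta(s)$ and $1-g_z(s)\le2\delta(s)/\alpha$. Therefore
\begin{equation}\label{eq:unity}
 \EXP[\Phi(A,s)\mid S=s]\le\sum_{z\in\cZ}g_z(s)\Phi(z,s)+\frac4\alpha\,\delta(s).
\end{equation}

\emph{Step 4: the center cannot follow the state.}
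Each agent sees at most $k$ observations. By (F3), the map $s\mapsto\PR(A^v\ne z^v\mid S=s)$ is $\sqrt k/(2\eta)$-Lipschitz in the Euclidean norm. So is its average $\delta_z$, and hence $g_z$ is $\sqrt k/(\alpha\eta)$-Lipschitz. The gradient of $g_z$ vanishes almost everywhere on $\{g_z=0\}$. Since at most one $g_z$ is positive at each point,
\[
 \sum_{z\in\cZ}\|\nabla g_z\|\le\frac{\sqrt k}{\alpha\eta}\quad\text{almost everywhere}.
\]

Let $\varphi$ be the standard Gaussian density, and let $\tau(x)=\varphi(x)^{-1}\int_x^\infty h(y)\varphi(y)\,dy$. Since $h$ is odd and $0\le h(y)\le y$ for $y\ge0$, we have $0\le\tau\le1$. Integration by parts gives $\EXP[g_z(S)h(S^v)]=\EXP[\tau(S^v)\,\partial_vg_z(S)]$. By the Cauchy--Schwarz inequality,
\[
 \sum_{z\in\cZ}\EXP\bigl[g_z(S)\Phi(z,S)\bigr]\le\frac1{\sqrt n}\,\EXP\sum_{z\in\cZ}\|\nabla g_z(S)\|\le\frac{\sqrt k}{\alpha\eta\sqrt n}.
\]
Combining this with~\eqref{eq:delta} and~\eqref{eq:unity} gives~\eqref{eq:reward}. \qed

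\section{Conclusion}\label{sec:conclusion}

We determined, up to constant factors, the worst-case loss caused by private estimation errors on every interaction graph of bounded degree. A certainty equivalent policy based on clustering and shared rounding attains this order. The loss vanishes with the error, uniformly in the size of the network, exactly on hyperfinite families. On other networks, arbitrarily accurate sensors can be worthless to a team although one of them would suffice for a central controller.

These are worst-case statements, and models with additional structure may have smaller losses. The action sets in Theorem~\ref{thm:lower} grow as $\eta\to0$, while Theorem~\ref{thm:binary} uses binary actions on particular graphs. We do not know whether every family that is not hyperfinite has a non-vanishing loss with action sets of fixed size.

\appendices
\section{Proof of Lemma~\ref{lem:rates}}

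Let $K=\eta^{-2/(1+4\gamma)}$, so that
\[
 K^{-\gamma}=(\eta^2K)^{1/4}=\eta^{2\gamma/(1+4\gamma)}.
\]
For (a), the partition with clusters of at most $K$ vertices gives $\Psi_G(\eta)\le(b+1)K^{-\gamma}$. The partition with a single cluster gives $\Psi_G(\eta)\le(\eta^2n)^{1/4}$.

For (b), consider any partition. A cluster with $k\le n/2$ vertices contributes at least $k^{-\gamma}/b+(\eta^2k)^{1/4}$ per vertex to the bracket in~\eqref{eq:Psi}. The first term is at least $K^{-\gamma}/b$ when $k\le K$, and the second is at least $K^{-\gamma}$ when $k>K$. A cluster with more than $n/2$ vertices contributes at least $(\eta^2n/2)^{1/4}$ per vertex. In all cases, the contribution per vertex is at least $\psi_\gamma/(2b)$. \qed

\end{document}
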